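\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\diam}{\operatorname{diam}}

\title{Identification of Strategic Network Formation Models with Endogenous Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how well a strategic network formation model is identified when the individual fixed effects may depend arbitrarily on the link shocks and equilibrium selection is unrestricted. Each agent has at most $d$ potential partners, covariates and fixed effects are bounded, and the shocks are i.i.d.\ with a smooth positive density. The network statistics satisfy a stability condition that covers normalized common friends, Katz-type indices and, when all agents have of order $d$ potential partners, the Jaccard index. With a known shock distribution and a rank condition, the sharp identified set has diameter $O(d^{-1/2})$, whatever the number of agents. With logistic shocks, tetrad logit attains this rate from one network. The rate cannot be improved in the worst case: all covariate coefficients in a ball of radius $cd^{-1/2}$ can generate exactly the same data, even if the fixed effects are observed i.i.d.\ fair coins. With an unknown shock distribution, a local rank condition gives identification up to scale as $d\to\infty$.
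\end{abstract}

\section{Introduction}

Two agents may link because they are alike, because they are sociable, or because of the links around them. Gao, Li, and Xu (2026), henceforth GLX, study a model with all three forces. Their maintained assumptions leave equilibrium selection free, and they allow the fixed effects to depend arbitrarily on the link shocks. The second freedom has economic content. How much effort an agent puts into socializing may well respond to the opportunities she has drawn.

Under these assumptions GLX derive an outer region for the parameters. It depends on four-agent probabilities and need not shrink as the network grows. Their point identification theorem requires more: logistic shocks that are independent of the fixed effects, and tetrads whose shocks affect no outside link. It has thus been unclear how much the general model reveals. Wide bounds could reflect either the model or the method.

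This paper shows that the answer is governed by the number $d$ of potential partners per agent. We assume bounded covariates and fixed effects, a smooth shock distribution, and a network statistic that is stable in the sense of Assumption~\ref{as:stable}. There are two main results.

First, with a known shock distribution and a rank condition, the sharp identified set has diameter $O(d^{-1/2})$ (Theorem~\ref{th:set}). With logistic shocks, the tetrad logit estimator proposed by GLX attains this rate from a single network (Theorem~\ref{th:logit}). The bound holds simultaneously for all fixed effects and all equilibria. It needs no isolated tetrads, weak dependence or small strategic coefficient. The parameters are therefore point identified in the limit whenever $d\to\infty$, however slowly relative to the number of agents $n$.

Second, the rate is exact (Theorem~\ref{th:lower}). In every design there is a data distribution that is generated by every covariate coefficient in a ball of radius $cd^{-1/2}$. The fixed effects in this construction are i.i.d.\ fair coins, independent of the covariates, and the equivalence survives if they are observed. In a design with intermediaries, the same holds for a common-friends coefficient (Proposition~\ref{pr:gamma}).

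In the worst case, then, the effective sample size is the degree, not the number of links. With $d$ bounded, neither more agents nor more networks guarantee point identification. In a dense network, the rate $n^{-1}$ available in the exogenous model of Graham (2017) falls to $n^{-1/2}$.

The upper bound rests on a counting argument. Networks that are nearly self-consistent form a set with only $O(n)$ effective dimensions. This limits the expected number of equilibria, which in turn limits how far selection can distort the shocks. The lower bound lets each agent choose between two values of her fixed effect after seeing her shocks. Hall's marriage theorem and hypercontractivity show that this one bit can hide a parameter shift of order $d^{-1/2}$ completely.

\subsubsection*{Related Literature}

The closest paper is GLX, from which we take the model and the estimator. The estimator extends the tetrad logit of Graham (2017). Gao and Li (2026) obtain finite-sample confidence sets at any density and for any statistic, in a model without fixed effects. Sheng (2020) and de Paula, Richards-Shubik, and Tamer (2018) derive bounds from local network configurations. Leung (2019) and Menzel (2026) develop large-network limits under conditions on dependence or selection. Our treatment of an unknown shock distribution compares pairs with nearly equal indices, an idea related to Gao (2020).

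A second strand allows fixed effects to covary freely with the errors in short panels. Aristodemou (2021) derives bounds, and Chesher, Rosen, and Zhang (2024) characterize sharp sets. Botosaru, Loh, and Muris (2026) compute identified sets for short panels, including under dependence between fixed effects and errors. We know of no earlier result on the rate at which such sets shrink under unrestricted dependence. An inverse square root of group size also appears in learning from corrupted batches (Qiao and Valiant, 2018). Here no observation is corrupted: every link obeys the model.

Several ideas in the proofs have precedents. Low complexity leads to approximate independence in the mean-field theory of Chatterjee and Dembo (2016) and Eldan (2018). Our covering argument is modeled on the squeezing property of dissipative systems (Foias and Temam, 1979). We also use generalized residuals (Gourieroux, Monfort, Renault, and Trognon, 1987), and the connection between matching theorems and identified sets (Artstein, 1983; Galichon and Henry, 2011).

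\medskip
Section~\ref{s:model} sets out the model. Section~\ref{s:id} derives the identifying restrictions and the upper bounds. Section~\ref{s:prim} verifies the stability condition. Section~\ref{s:lower} gives the lower bounds, and Section~\ref{s:con} concludes. Proofs are in the Appendix.

\section{Model and Assumptions}\label{s:model}

\subsection{Model Setup}

There are $n$ agents and a known set $E$ of unordered pairs that can link. Each agent belongs to at most $d$ such pairs, where $1\le d\le n$. The set $E$ may contain all pairs, or all pairs in the same school, or all pairs within a given distance. Each pair in $E$ has exogenous covariates $Z_{ij}$. We call $(E,Z)$ the \emph{design} and condition on it.

Links outside $E$ are absent. For $ij\in E$,
\begin{equation}\label{eq:model}
Y_{ij}=\ind\{Z_{ij}'\beta_0+X_{ij}'\gamma_0\ge A_i+A_j+\varepsilon_{ij}\},\qquad X_{ij}=\phi_{ij}(Y),
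\end{equation}
where $\phi$ is known and may depend on the design. Write $W_{ij}=(Z_{ij}',X_{ij}')'$ and $\theta=(\beta',\gamma')'$. With $F$ the distribution function of the shocks, let
\[
u_{ij}(\theta,A)=W_{ij}'\theta-A_i-A_j,\qquad P_{ij}(\theta,A)=F(u_{ij}(\theta,A)),
\]
and set $P_{ij}=0$ outside $E$. The number $P_{ij}$ would be the link probability if $X$ and $A$ were exogenous.

A \emph{structure} consists of $\theta_0$, $F$, and any joint law of $(\varepsilon,A,Y)$ under which \eqref{eq:model} and the assumptions below hold. Nothing else is required of the way $A$ and $Y$ depend on $\varepsilon$. For known $F$, the \emph{sharp identified set} $\Theta_I(\mathcal P)$ collects the parameters of all structures in which $Y$ has law $\mathcal P$. It is what infinitely many independent networks on the same design would reveal.

We identify an array $M\in\R^E$ with the symmetric $n\times n$ matrix that vanishes outside $E$. We write $\|M\|^2=\sum_{e\in E}|M_e|^2$ and $\|M\|_1=\sum_{e\in E}|M_e|$, also for vector-valued arrays. The Frobenius norm is $\|\cdot\|_F$.

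\subsection{Assumptions}

\begin{assumption}[Shocks]\label{as:shock}
The $\varepsilon_e$, $e\in E$, are i.i.d.\ with distribution $F\in\mathcal F$. The densities in the family $\mathcal F$ are infinitely differentiable. On each bounded interval they are uniformly bounded away from zero, and their derivatives of each order $0,1,2,\dots$ are uniformly bounded.
\end{assumption}

The family may consist of the logistic or the normal distribution alone.

\begin{assumption}[Boundedness]\label{as:bdd}
For a known $K\ge2$, we have $|W_{ij}|\le K$ at every network, $|A_i|\le K$, and $\theta_0\in\Theta:=\{\theta:|\theta|\le K\}$.
\end{assumption}

Hence $|u_{ij}|\le U:=K^2+2K$. Call a pair \emph{sure} if $\varepsilon_e\le-U$. Sure pairs are linked in every solution of \eqref{eq:model}.

The last assumption uses the \emph{weak norm}
\[
\|M\|_\w=\frac1d\max_B\|BM\|_F+\frac1{\sqrt d}\Big(\sum_i\Big(\sum_jM_{ij}\Big)^2\Big)^{1/2},
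\]
where $B$ ranges over all $n\times n$ matrices with entries in $[-1,1]$ that vanish outside $E$. This norm registers systematic changes in a network and discounts noise. An array of random signs can have Euclidean norm of order $\sqrt{nd}$, but its weak norm is $O(\sqrt n)$ with high probability (Lemma~\ref{le:noise}).

\begin{assumption}[Stable Statistic]\label{as:stable}
There are a constant $L$ and a set of networks $\mathcal Y$ such that
\[
\|\phi(y)-\phi(\tilde y)\|\le L\big(\|y-\tilde y\|_\w+\sqrt n\big)\qquad\text{for all }y,\tilde y\in\mathcal Y.
\]
For each $F\in\mathcal F$, with probability at least $1-e^{-n}$, the set $\mathcal Y$ contains every network that includes all sure pairs.
\end{assumption}

The constant $L$ need not be small, and multiple equilibria are allowed. Section~\ref{s:prim} gives examples. Throughout, $C$ and $c$ are positive constants that depend only on $K$, $L$, $\mathcal F$ and the dimension of $\theta$. They may change from line to line.

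\section{Identifying Restrictions}\label{s:id}

\subsection{Residual Restrictions}

Let $\Xi=(\pi/2K)\,\mathbb Z^{\dim\theta}$ and $\mathrm i=\sqrt{-1}$. Say that $(\theta,A)\in\Theta\times[-K,K]^n$ \emph{fits} $Y$ if
\begin{equation}\label{eq:fit}
\max_{\sigma,\tau\in\{-1,1\}^n}\Big|\sum_{i,j}\sigma_i\tau_j\,e^{\mathrm i\xi'W_{ij}}\big(Y_{ij}-P_{ij}(\theta,A)\big)\Big|\le C_*(1+|\xi|)\,n\sqrt d\quad\text{for all }\xi\in\Xi.
\end{equation}
The sum runs over ordered pairs in $E$, so it has up to $nd$ terms. The inequalities say that residuals nearly cancel between any two groups of agents, even groups chosen after seeing the data.

\begin{theorem}[Uniform Residual Restrictions]\label{th:main}
Under Assumptions \ref{as:shock}--\ref{as:stable}, there is a constant $C_*$ such that the following holds with probability at least $1-Ce^{-n/2}$. For every $A\in[-K,K]^n$ and every $Y$ that solves \eqref{eq:model} with these fixed effects, $(\theta_0,A)$ fits $Y$, and
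\[
\|Y-P(\theta_0,A)\|_\w\le C\sqrt n\,d^{1/4}.
\]
\end{theorem}

The event in the theorem concerns the shocks alone. It therefore covers every rule for choosing $A$ and $Y$.

\subsection{The Identified Set with Known $F$}

A \emph{tetrad} is an ordered list $t=(i,j,h,k)$ of distinct agents with $ij,hk,ik,jh\in E$. There are at most $nd^3$ tetrads. Write $\Delta_tW=W_{ij}+W_{hk}-W_{ik}-W_{jh}$, and likewise for other arrays. Fixed effects cancel, so $\Delta_tu(\theta,A)=\Delta_tW'\theta$. Define
\[
\lambda=\lambda_{\min}\Big(\frac1{nd^3}\sum_t\Delta_tW\,\Delta_tW'\Big).
\]
This number is observed. Our rank condition is that it be bounded away from zero. That requires of order $nd^3$ tetrads, and regressors that are not collinear after differencing.

\begin{theorem}[Size of the Identified Set]\label{th:set}
Suppose Assumptions \ref{as:shock}--\ref{as:stable} hold and $F$ is known.
\begin{enumerate}
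\item[(i)] The set $\widehat\Theta=\{\theta:(\theta,A)\text{ fits }Y\text{ for some }A\}$ contains $\theta_0$ with probability at least $1-Ce^{-n/2}$. It always satisfies $\lambda\cdot\diam\widehat\Theta\le Cd^{-1/2}$.
\item[(ii)] For every data distribution $\mathcal P$,
\[
\E_{\mathcal P}[\lambda]\cdot\diam\Theta_I(\mathcal P)\le Cd^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\subsection{Constructive Estimator}

The set $\widehat\Theta$ is a theoretical device, since we do not compute $C_*$. With logistic shocks it is not needed. Let $\Lambda$ be the logistic distribution function and
\[
I_t=Y_{ij}Y_{hk}(1-Y_{ik})(1-Y_{jh})(1-Y_{ih})(1-Y_{jk}).
\]
The tetrad logit estimator of GLX is
\[
\hat\theta\in\arg\max_{\theta\in\Theta}\ \sum_tI_t\log\Lambda(\Delta_tW'\theta).
\]
Their flipped pattern is included, because exchanging $j$ and $k$ gives another tetrad.

\begin{theorem}[Tetrad Logit]\label{th:logit}
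Suppose Assumptions \ref{as:shock}--\ref{as:stable} hold with $F=\Lambda$. In every structure, with probability at least $1-Ce^{-n/2}$,
\[
\lambda\,|\hat\theta-\theta_0|\le Cd^{-1/2}.
\]
\end{theorem}

\subsection{Unknown $F$}

Now let $F$ be an unknown member of $\mathcal F$. Suppose $\dim\theta\ge2$ and normalize $|\theta|=1$. Put $b=d^{-1/8}$. Call a tetrad \emph{nearly tied} if the true indices satisfy $|u_{ij}-u_{ik}|\le b$ and $|u_{hk}-u_{jh}|\le b$.

\begin{proposition}[Identification up to Scale]\label{pr:semi}
Suppose Assumptions \ref{as:shock}--\ref{as:stable} hold, and let $\kappa\in(0,1]$. Suppose that with probability at least $1/2$ there are at least $\kappa b^2nd^3$ nearly tied tetrads, and the average of $\Delta_tW\Delta_tW'$ over them has second smallest eigenvalue at least $\kappa$. Then the parameter $\tilde\theta$ of any observationally equivalent structure, with any $\tilde F\in\mathcal F$, satisfies
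\[
\min\{|\tilde\theta-\theta_0|,\ |\tilde\theta+\theta_0|\}\le C\kappa^{-1}d^{-1/8}.
\]
\end{proposition}

The hypothesis is a high-level support and rank condition on the true indices. We do not claim that the exponent $1/8$ is optimal.

\section{Primitive Conditions for Assumption \ref{as:stable}}\label{s:prim}

Let $D_i=\sum_jY_{ij}$ and $\mathrm{CF}_{ij}=(Y^2)_{ij}$.

\begin{proposition}[Stable Statistics]\label{pr:stable}
Under Assumptions \ref{as:shock} and \ref{as:bdd}, the following statistics satisfy Assumption~\ref{as:stable} with $L$ independent of $n$, $d$ and the design.
\begin{enumerate}
\item[(i)] Normalized walk counts $(Y^\ell)_{ij}/d^{\ell-1}$ for fixed $\ell\ge2$, including $\mathrm{CF}_{ij}/d$, and the Katz-type index $\sum_{\ell\ge2}\alpha^\ell(Y^\ell)_{ij}/d^{\ell-1}$ for fixed $\alpha\in(0,1)$.
\item[(ii)] The degree statistic $(D_i+D_j)/d$.
\item[(iii)] Functions of finitely many of the above that may vary across pairs but have a common Lipschitz constant.
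\item[(iv)] The Jaccard index $\mathrm{CF}_{ij}/(D_i+D_j-\mathrm{CF}_{ij})$, with $0/0=0$, provided every agent has at least $d/K$ potential partners.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope]
The Katz-type index depends on links at every distance, so locality is not required. Changing each entry of a statistic by $O(d^{-1/2})$ preserves Assumption~\ref{as:stable}. The results do not cover unnormalized common-friend counts as $d\to\infty$, unbounded fixed effects, or link probabilities that vanish within $E$.
\end{remark}

\section{Failure of Point Identification}\label{s:lower}

The next theorem shows that the rate in Theorem~\ref{th:set} belongs to the model and not to the method.

\begin{theorem}[Exact Observational Equivalence]\label{th:lower}
Suppose Assumptions \ref{as:shock} and \ref{as:bdd} hold and $F$ is known. Fix any design, any statistic, and any $\beta_*$ with $|\beta_*|\le K-1$. There is a law $\mathcal P_*$ of $(Y,A)$ such that:
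\begin{enumerate}
\item[(i)] $A_1,\dots,A_n$ are i.i.d.\ and uniform on $\{0,1\}$;
\item[(ii)] for every $\beta$ with $|\beta-\beta_*|\le cd^{-1/2}$, some structure with parameter $(\beta,0)$ generates $\mathcal P_*$.
\end{enumerate}
\end{theorem}

\begin{remark}[Random Sampling]
The law of $A$ does not depend on the design. If the design is built from i.i.d.\ characteristics $Z_i$ that are independent of the shocks, the pairs $(Z_i,A_i)$ are i.i.d. These structures therefore satisfy Assumptions 1--3 of GLX. Logistic shocks do not deliver point identification under those assumptions, even without strategic interaction.
\end{remark}

\begin{remark}[The Rank Condition Is Not the Cause]
Suppose Assumption~\ref{as:stable} also holds. Generate $Y$ by the structure with parameter $(\beta_*,0)$. Generate $Y^\circ$ from the same $A$ and fresh shocks, as in the usual exogenous model. By Theorem~\ref{th:main}, with probability at least $1-Ce^{-n/2}$ both networks are within $C\sqrt n\,d^{1/4}$ of the same matrix $P$ in the weak norm. Each pair lies in at most $Cd^2$ tetrads, so
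\[
|\lambda-\lambda^\circ|\le C\|\phi(Y)-\phi(Y^\circ)\|_1/(nd)\le Cd^{-1/4}.
\]
For large $d$, the regressors thus vary as much under $\mathcal P_*$ as in the exogenous model.
\end{remark}

Theorem~\ref{th:lower} moves only $\beta$. The following \emph{intermediated design} lets the coefficient on common friends move too. Agents are divided into separate markets. Each market has $m$ buyers and $m$ sellers of each type $(s,z)\in\{0,1\}^2$, and $m$ intermediaries of each type $s\in\{0,1\}$. Within a market, every buyer can link with every seller, and an intermediary can link with the buyers and sellers who share its $s$. Thus $d=5m$. For buyer--seller pairs, $W_{ij}=(\ind\{z_i=z_j\},\ \mathrm{CF}_{ij}/d)'$. For all other pairs, $W_{ij}=0$. Assumption~\ref{as:stable} holds by Proposition~\ref{pr:stable}.

\begin{proposition}[The Common-Friends Coefficient]\label{pr:gamma}
Suppose Assumption~\ref{as:shock} holds and $F$ is known. In the intermediated design, fix $\theta_*$ with $|\theta_*|\le K-1$ and $\gamma_*\ge0$. There is a law of $(Y,A)$, with $A_i$ i.i.d.\ uniform on $\{0,1\}$ and $\E\lambda\ge c$, that is generated by every $\theta$ with $|\theta-\theta_*|\le cd^{-1/2}$.
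\end{proposition}

\begin{corollary}[Exact Rate]
Suppose Assumptions \ref{as:shock} and \ref{as:bdd} hold and $F$ is known. Consider either the model without $X$ on any design with $\lambda\ge\lambda_0>0$, or the intermediated design with $\lambda_0$ a small enough constant. Then
\[
\frac{c}{\sqrt d}\ \le\ \sup_{\mathcal P:\ \E_{\mathcal P}\lambda\ge\lambda_0}\diam\Theta_I(\mathcal P)\ \le\ \frac{C}{\lambda_0\sqrt d}.
\]
Every estimator has worst-case expected error at least $cd^{-1/2}$ over these distributions, even if it uses arbitrarily many independent networks on the design and observes their fixed effects.
\end{corollary}

The display combines Theorems \ref{th:set} and \ref{th:lower} with Proposition~\ref{pr:gamma}. For the last claim, apply the triangle inequality to two opposite points of the ball of equivalent parameters.

\section{Conclusion}\label{s:con}

For bounded indices and stable statistics, with a known shock distribution and a rank condition, strategic interaction, equilibrium selection and endogenous fixed effects together leave an ambiguity of order at most $d^{-1/2}$. Endogenous fixed effects alone can produce an ambiguity of that order. With logistic shocks, tetrad logit on one network attains the rate.

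Three questions remain open. We have not found sharp constants, which practical confidence sets would need. Our lower bound for $\gamma$ uses a design in which spillovers run in one direction, and we do not have it for common friends on the complete graph. Finally, the optimal rate with an unknown shock distribution is not determined here.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N. and A. Naor (2006): ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM Journal on Computing}, 35, 787--803.
\item Aristodemou, E. (2021): ``Semiparametric identification in panel data discrete response models,'' \emph{Journal of Econometrics}, 220, 253--271.
\item Artstein, Z. (1983): ``Distributions of random sets and random selections,'' \emph{Israel Journal of Mathematics}, 46, 313--324.
\item Botosaru, I., I. Loh, and C. Muris (2026): ``An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference,'' arXiv:2609.32076.
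\item Chatterjee, S. and A. Dembo (2016): ``Nonlinear large deviations,'' \emph{Advances in Mathematics}, 299, 396--450.
\item Chesher, A., A. Rosen, and Y. Zhang (2024): ``Robust analysis of short panels,'' arXiv:2401.06611.
\item de Paula, \'A., S. Richards-Shubik, and E. Tamer (2018): ``Identifying preferences in networks with bounded degree,'' \emph{Econometrica}, 86, 263--288.
\item Eldan, R. (2018): ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geometric and Functional Analysis}, 28, 1548--1596.
\item Foias, C. and R. Temam (1979): ``Some analytic and geometric properties of the solutions of the evolution Navier--Stokes equations,'' \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 58, 339--368.
\item Galichon, A. and M. Henry (2011): ``Set identification in models with multiple equilibria,'' \emph{Review of Economic Studies}, 78, 1264--1298.
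\item Gao, W. Y. (2020): ``Nonparametric identification in index models of link formation,'' \emph{Journal of Econometrics}, 215, 399--413.
\item Gao, W. Y. and M. Li (2026): ``Single-network finite-sample inference in strategic network formation models,'' arXiv:2607.27505.
\item Gao, W. Y., M. Li, and Z. Xu (2026): ``Tractable identification of strategic network formation models with unobserved heterogeneity,'' arXiv:2603.08634.
\item Gourieroux, C., A. Monfort, E. Renault, and A. Trognon (1987): ``Generalised residuals,'' \emph{Journal of Econometrics}, 34, 5--32.
\item Graham, B. S. (2017): ``An econometric model of network formation with degree heterogeneity,'' \emph{Econometrica}, 85, 1033--1063.
\item Leung, M. P. (2019): ``A weak law for moments of pairwise stable networks,'' \emph{Journal of Econometrics}, 210, 310--326.
\item Menzel, K. (2026): ``Strategic network formation with many agents,'' \emph{Journal of Econometrics}, 253, 106174.
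\item O'Donnell, R. (2014): \emph{Analysis of Boolean Functions}, Cambridge University Press.
\item Pajor, A. and N. Tomczak-Jaegermann (1986): ``Subspaces of small codimension of finite-dimensional Banach spaces,'' \emph{Proceedings of the American Mathematical Society}, 97, 637--642.
\item Qiao, M. and G. Valiant (2018): ``Learning discrete distributions from untrusted batches,'' in \emph{Innovations in Theoretical Computer Science}.
\item Sheng, S. (2020): ``A structural econometric analysis of network formation games through subnetworks,'' \emph{Econometrica}, 88, 1829--1858.
\end{list}}

\appendix
\section{Proofs}

Besides Gaussian concentration and the inequalities of Hoeffding, Bernstein and Chernoff, we use four published results.

\begin{enumerate}
\item[(R1)] \emph{Dual Sudakov inequality} (Pajor and Tomczak-Jaegermann, 1986). Let $\|\cdot\|_\circ$ be a norm on $\R^N$ and $G$ a standard Gaussian vector. A Euclidean ball of radius $\rho$ can be covered by $\exp\{C\rho^2(\E\|G\|_\circ)^2/r^2\}$ balls of $\|\cdot\|_\circ$-radius $r$, with $C$ universal.

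\item[(R2)] \emph{Grothendieck's inequality} (see Alon and Naor, 2006). For any matrix $M$ and vectors $x_i,y_j$ of Euclidean length at most one,
\[
\Big|\sum_{i,j}M_{ij}\,x_i'y_j\Big|\le C\max_{\sigma,\tau\in\{-1,1\}^n}\Big|\sum_{i,j}M_{ij}\sigma_i\tau_j\Big|,
\]
with $C$ universal. Splitting into real and imaginary parts extends this to complex entries.

\item[(R3)] \emph{Hypercontractivity} (O'Donnell, 2014, Chapter 10). Consider independent bits whose two values each have probability at least $\alpha>0$. Let $\hat f(S)$ be the coefficients of $f$ in the orthonormal basis of products of standardized bits. For $\rho\in(0,1)$ there is $p=p(\alpha,\rho)\in(1,2)$ with
\[
\sum_S\rho^{|S|}\hat f(S)^2\le(\E|f|^p)^{2/p}.
\]

\item[(R4)] \emph{Hall's theorem for measures} (Artstein, 1983). Let $\mathcal S$ be a random nonempty subset of a finite set. One can select a random element of $\mathcal S$ with law $\nu$, using extra randomization, if and only if $\Prob(\mathcal S\subseteq B)\le\nu(B)$ for all $B$.
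\end{enumerate}

\subsection{Proof of Theorem \ref{th:main}}

\begin{lemma}\label{le:noise}
If $G\in\R^E$ is standard Gaussian, then $\E\|G\|_\w\le C\sqrt n$. There is a universal $C_0\ge1$ such that $\Prob(\|\chi\|_\w>C_0\sqrt n)\le e^{-n}$ whenever the $\chi_e$ are independent, have mean zero and lie in $[-1,1]$.
\end{lemma}

\begin{proof}
Row $i$ of $BG$ is $x'G$, where $x$ has entries in $[-1,1]$ and is supported on the potential partners of $i$. Its length is maximized at one of at most $2^d$ sign vectors. For each of these, $\E|x'G|^2\le d^2$, and $G\mapsto|x'G|$ is $\sqrt{2d}$-Lipschitz. Gaussian concentration and a union bound give $\E\max_x|x'G|^2\le Cd^2$. Summing over $i$ bounds the mean of the first term of $\|G\|_\w$ by $C\sqrt n$. The second term has mean square at most $n$.

Each $\chi_e$ is a conditional mean of a fair sign, and a fair sign is a conditional mean of $\sqrt{\pi/2}\,G_e$. Also $\|M\|_\w\le2\|M\|_F\le3\|M\|$, because $B$ has operator norm at most $d$. Jensen's inequality and Gaussian concentration give
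\[
\E e^{\sqrt n\|\chi\|_\w}\le\E e^{\sqrt{\pi n/2}\,\|G\|_\w}\le e^{Cn}.
\]
Markov's inequality finishes the proof.
\end{proof}

\paragraph{Step 1: Outcomes.} An \emph{outcome} is a pair $o=(y,a)$ with $y\in\mathcal Y$ and $a\in([-K,K]\cap d^{-1/2}\mathbb Z)^n$. Let $W(o)$ be the regressors at $y$. For $e=ij$ define
\[
v_e(o)=W_e(o)'\theta_0-a_i-a_j+\frac{2(2y_e-1)}{\sqrt d},\qquad q_e(o)=F(v_e(o)),\qquad R(o)=y-q(o).
\]
These arrays are not random, and $c\le q_e(o)\le1-c$. Let $\tilde Y_e(o)=\ind\{\varepsilon_e\le v_e(o)\}$, and let $\mathcal E(o)$ be the event $\{\tilde Y(o)=y\}$.

Suppose $Y\in\mathcal Y$ solves \eqref{eq:model} with fixed effects $A$, and round $A$ toward zero to a grid point $a$. Each index moves by at most $2d^{-1/2}$, so $\mathcal E(o)$ occurs for $o=(Y,a)$. Moreover
\begin{equation}\label{eq:round}
|q_e(o)-P_e(\theta_0,A)|\le Cd^{-1/2}\qquad\text{for all }e.
\end{equation}

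Put $\chi_e=1-2F(\varepsilon_e)$, which is uniform on $[-1,1]$. Given $\mathcal E(o)$, the shocks are independent. The variable $F(\varepsilon_e)$ is then uniform on $[0,q_e(o)]$ if $y_e=1$, and on $[q_e(o),1]$ if $y_e=0$. Hence
\begin{equation}\label{eq:resid}
\E[\chi\mid\mathcal E(o)]=R(o).
\end{equation}

Define the metric $\varrho(o,\tilde o)=\|y-\tilde y\|_\w+\sqrt d\,|a-\tilde a|$. By Assumption~\ref{as:stable},
\begin{equation}\label{eq:lip}
\|W(o)-W(\tilde o)\|+\|q(o)-q(\tilde o)\|\le C\big(\varrho(o,\tilde o)+\sqrt n\big).
\end{equation}
We often combine this with $\|M\|_1\le\sqrt{nd}\,\|M\|$.

Let $\mathcal K=\{N\in\R^E:\|N\|_\w\le C_0\sqrt n\}$, a closed convex set. Let $\mathcal O(H)$ be the set of outcomes for which $R(o)$ is within Euclidean distance $\sqrt H$ of $\mathcal K$.

\paragraph{Step 2: Covering $\mathcal O(H)$.} Let $r_0=C\sqrt{nd}$ exceed both $16C_0\sqrt n$ and the $\varrho$-diameter of the set of outcomes. Put $r_s=2^{-s}r_0$, and let $S$ be the largest $s$ with $r_s\ge16C_0\sqrt n$. Then $r_S\le C\sqrt n$ and $2^S\le C\sqrt d$.

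We claim that $\mathcal O(H)$ has nested partitions at levels $s=0,\dots,S$, where level $s$ has cells of diameter at most $r_s$ and
\begin{equation}\label{eq:cover}
\log(\text{number of cells})\le Cn\,(s+H/r_s^2).
\end{equation}
Level $0$ is a single cell. For each $o\in\mathcal O(H)$ fix a decomposition $R(o)=N(o)+V(o)$ with $N(o)\in\mathcal K$ and $\|V(o)\|\le\sqrt H$. Then
\[
y=M(o)+N(o),\qquad M(o):=q(o)+V(o).
\]
Take a cell of diameter at most $r=r_s$. By \eqref{eq:lip}, its arrays $M(o)$ lie in a Euclidean ball of radius $C(r+\sqrt H)$. By (R1) and Lemma~\ref{le:noise}, this ball splits into at most $\exp\{Cn(1+H/r^2)\}$ pieces of weak diameter at most $r/8$. The vectors $\sqrt d\,a$ lie in a ball of radius $r$ in $\R^n$, which splits into at most $e^{Cn}$ pieces of diameter at most $r/8$.

Two outcomes that share both pieces are at distance at most $r/4+2C_0\sqrt n\le r/2$. This defines the next level. Adding the exponents over the levels gives \eqref{eq:cover}.

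\paragraph{Step 3: The expected number of solutions.} We claim that for every $H\ge0$,
\begin{equation}\label{eq:mass}
\sum_{o\in\mathcal O(H)}\Prob(\mathcal E(o))\le\exp\{H/8+Cn\sqrt d\}.
\end{equation}
Let $C_1\ge16C_0$ be a large constant. Use the last level with $r_s\ge C_1\sqrt n$, or level $0$ if there is none. Its cells have diameter at most $2C_1\sqrt n$. For $C_1$ large, \eqref{eq:cover} bounds their number by $\exp\{H/8+Cn\log(2d)\}$.

Fix a cell and a member $\tilde o$. For $o=(y,a)$ in the cell,
\[
\Prob(\mathcal E(o))=\prod_eq_e(o)^{y_e}(1-q_e(o))^{1-y_e}\le e^{C\|q(o)-q(\tilde o)\|_1}\prod_eq_e(\tilde o)^{y_e}(1-q_e(\tilde o))^{1-y_e}.
\]
The exponent is at most $Cn\sqrt d$ by \eqref{eq:lip}. The last product sums to at most one over $y$, and $a$ takes at most $(C\sqrt d)^n$ values. This proves \eqref{eq:mass}.

\paragraph{Step 4: All solutions lie in $\mathcal O(Cn\sqrt d)$.} Let $o\notin\mathcal O(H)$. By convexity of $\mathcal K$, there is a unit vector $\zeta\in\R^E$ with $\zeta'(R(o)-N)\ge\sqrt H$ for all $N\in\mathcal K$. By \eqref{eq:resid} and Hoeffding's inequality,
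\[
\Prob(\chi\in\mathcal K\mid\mathcal E(o))\le e^{-H/2}.
\]
Combining this with \eqref{eq:mass},
\[
\Prob\big(\chi\in\mathcal K,\text{ and }\mathcal E(o)\text{ occurs for some }o\in\mathcal O(2H)\setminus\mathcal O(H)\big)\le e^{-H/4+Cn\sqrt d}.
\]
Sum over $H=H_0,2H_0,4H_0,\dots$, where $H_0$ is a large constant times $n\sqrt d$, and apply Lemma~\ref{le:noise}. With probability at least $1-2e^{-n}$, every $o$ for which $\mathcal E(o)$ occurs lies in $\mathcal O(H_0)$.

Such outcomes have $\|R(o)\|_\w\le C_0\sqrt n+3\sqrt{H_0}$. With \eqref{eq:round} and Assumption~\ref{as:stable}, this gives the weak-norm bound in the theorem.

\paragraph{Step 5: The finest level.} Take the partitions of $\mathcal O(H_0)$ from Step 2 and fix a representative of every cell. Write $o_s$ for the representative of the level-$s$ cell containing $o$.

Given $\mathcal E(o)$, the events $\{\tilde Y_e(o_S)\ne y_e\}$ are independent, with probabilities at most $C|q_e(o)-q_e(o_S)|$. By \eqref{eq:lip}, these probabilities sum to at most $Cn\sqrt d$. Chernoff's bound gives
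\[
\Prob\big(\|\tilde Y(o_S)-y\|_1\ge x\mid\mathcal E(o)\big)\le e^{Cn\sqrt d-x}.
\]
Multiply by $\Prob(\mathcal E(o))$, sum using \eqref{eq:mass}, and let $x$ be a large constant times $n\sqrt d$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:flips}
\|\tilde Y(o_S)-y\|_1\le Cn\sqrt d\quad\text{for all }o\in\mathcal O(H_0)\text{ such that }\mathcal E(o)\text{ occurs}.
\end{equation}

\paragraph{Step 6: Chaining.} Fix a real $1$-Lipschitz function $g$ with $|g|\le1$. For sign vectors $\sigma,\tau$, let
\[
T(o)=\sum_{i,j}\sigma_i\tau_j\,g(W_{ij}(o))\big(\tilde Y_{ij}(o)-q_{ij}(o)\big),
\]
and set $T(o_{-1})=0$. For $0\le s\le S$, the increment $T(o_s)-T(o_{s-1})$ is a sum over $e\in E$ of independent, bounded terms with mean zero. For $s\ge1$, its variance is at most
\[
C\|W(o_s)-W(o_{s-1})\|_1+C\|q(o_s)-q(o_{s-1})\|_1\le C2^{-s}nd.
\]
The final bound also holds for $s=0$.

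The increment is determined by $\sigma$, $\tau$ and the level-$s$ cell. By \eqref{eq:cover}, there are at most $e^{Cn\ell_s}$ such choices, where $\ell_s=s+1+4^s/\sqrt d$. By Bernstein's inequality, outside an event of probability $e^{-n(s+1)}$, all level-$s$ increments are at most
\[
Cn\Big(\sqrt{2^{-s}d\,\ell_s}+\ell_s\Big)
\]
in absolute value. Since $2^S\le C\sqrt d$, summing over levels gives
\[
|T(o_S)|\le Cn\sum_{s=0}^S\Big(\sqrt d\,\sqrt{s+1}\,2^{-s/2}+d^{1/4}2^{s/2}+s+1+\frac{4^s}{\sqrt d}\Big)\le Cn\sqrt d.
\]
If $\mathcal E(o)$ occurs, then $\tilde Y(o)=y$, and \eqref{eq:lip} and \eqref{eq:flips} give $|T(o)-T(o_S)|\le Cn\sqrt d$. Now use \eqref{eq:round}, Step 4 and Assumption~\ref{as:stable}. With probability at least $1-Ce^{-n}$, every solution $(Y,A)$ satisfies
\[
\max_{\sigma,\tau}\Big|\sum_{i,j}\sigma_i\tau_j\,g(W_{ij})\big(Y_{ij}-P_{ij}(\theta_0,A)\big)\Big|\le Cn\sqrt d.
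\]

Apply this to the real and imaginary parts of $e^{\mathrm i\xi'w}/(1+|\xi|)$ for each $\xi\in\Xi$ with $|\xi|\le d$. The total failure probability is at most $Cd^{\dim\theta}e^{-n}\le Ce^{-n/2}$. For $|\xi|>d$, inequality \eqref{eq:fit} is trivial. \qed

\subsection{Proofs of Theorems \ref{th:set} and \ref{th:logit} and Proposition \ref{pr:semi}}

\begin{lemma}\label{le:count}
Suppose $(\theta,A)$ fits $Y$, and put $R=Y-P(\theta,A)$. Let $x_1,\dots,x_n\in[-K,K]^2$ be arbitrary, and let $\Psi$ be infinitely differentiable. Then:
\begin{enumerate}
\item[(i)] $\big|\sum_{i,j}R_{ij}\Psi(W_{ij},x_i,x_j)\big|\le C_\Psi\,n\sqrt d$.
\item[(ii)] Label the six pairs of a tetrad $e_1(t),\dots,e_6(t)$ by position, in any fixed order. For any symmetric matrices $B^2,\dots,B^6$ with entries of modulus at most one,
\[
\Big|\sum_tR_{e_1(t)}\,\Psi(W_{ij},W_{hk},W_{ik},W_{jh},x_i,x_j,x_h,x_k)\prod_{l=2}^6B^l_{e_l(t)}\Big|\le C_\Psi\,nd^{5/2}.
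\]
\end{enumerate}
The constant $C_\Psi$ depends on $\Psi$ only through bounds on finitely many derivatives over a fixed bounded set.
\end{lemma}

\begin{proof}
All scalar arguments of $\Psi$ lie in $[-K,K]$. Multiply $\Psi$ by a smooth cutoff and expand it in a Fourier series of period $4K$. The coefficients are summable against one plus the length of the frequency. It therefore suffices to treat one exponential, with a bound proportional to $1+|\xi|$. Here $\xi$ is the frequency attached to the pair that carries $R$, and $\xi=0$ if $\Psi$ does not involve that pair. An exponential is a product of factors of modulus one, each attached to one pair or one agent. Part (i) then follows from \eqref{eq:fit} and (R2).

For (ii), let $e_1$ join agents $a$ and $b$, and call the other two agents $a^*$ and $b^*$. Apart from $R_{ab}e^{\mathrm i\xi'W_{ab}}$, no factor involves both $a$ and $b$. This includes the indicators that define a tetrad, because $R$ vanishes outside $E$. The sum thus equals
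\[
\sum_{a,b}R_{ab}e^{\mathrm i\xi'W_{ab}}\sum_{a^*,b^*}f_a(a^*,b^*)\,g_b(a^*,b^*),\qquad |f_a|,|g_b|\le1.
\]
If $e_1$ is one of $ij,hk,ik,jh$, name the agents so that $aa^*$, $a^*b^*$ and $b^*b$ must lie in $E$. Include the indicator of $a^*b^*\in E$ in both $f_a$ and $g_b$. If $e_1$ is $ih$ or $jk$, both $a^*$ and $b^*$ must be potential partners of $a$ and of $b$. In either case $f_a$ and $g_b$ have at most $d^2$ nonzero entries, hence length at most $d$. Apply (R2) and \eqref{eq:fit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:set}]
Coverage follows from Theorem~\ref{th:main}. Suppose $(\theta,A)$ and $(\tilde\theta,\tilde A)$ both fit $Y$, with indices $u,\tilde u$ and residuals $R,\tilde R$. Then
\[
u_e-\tilde u_e=\omega(u_e,\tilde u_e)(\tilde R_e-R_e),\qquad \omega(u,\tilde u)=\Big(\int_0^1F'(\tilde u+s(u-\tilde u))\,ds\Big)^{-1}.
\]
The factor $\omega(u_{ij},\tilde u_{ij})$ is a smooth function of $W_{ij}$, $x_i=(A_i,\tilde A_i)$ and $x_j=(A_j,\tilde A_j)$. Its derivatives are bounded on bounded sets, uniformly in $\theta,\tilde\theta\in\Theta$. Apply Lemma~\ref{le:count}(ii) to $R$ and to $\tilde R$, for each of the four pairs in $\Delta_t$:
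\[
\Big|\sum_t\Delta_tW\,\Delta_tW'(\theta-\tilde\theta)\Big|=\Big|\sum_t\Delta_tW\,\Delta_t(u-\tilde u)\Big|\le Cnd^{5/2}.
\]
The left side is at least $nd^3\lambda|\theta-\tilde\theta|$. This proves (i).

For (ii), let $\theta,\tilde\theta\in\Theta_I(\mathcal P)$. The set $\widehat\Theta$ is a function of $Y$. It therefore contains both points with $\mathcal P$-probability at least $1-Ce^{-n/2}$. Since $\lambda$ and $\Theta$ are bounded and $d\le n$,
\[
\E_{\mathcal P}[\lambda]\,|\theta-\tilde\theta|\le Cd^{-1/2}+Ce^{-n/2}\le Cd^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:logit}]
Work on the event that $(\theta_0,A)$ fits $Y$, and write $P=P(\theta_0,A)$. The gradient of the objective at $\theta_0$ is $\sum_tI_t\,\Delta_tW\,\Lambda(-\Delta_tW'\theta_0)$. Replace $Y$ by $P$ on the pairs $ij,hk,ik,jh$, one at a time. By Lemma~\ref{le:count}(ii), the total change is at most $Cnd^{5/2}$.

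Because $F$ is logistic,
\[
\frac{P_{ij}P_{hk}(1-P_{ik})(1-P_{jh})}{(1-P_{ij})(1-P_{hk})P_{ik}P_{jh}}=e^{\Delta_tW'\theta_0}=\frac{\Lambda(\Delta_tW'\theta_0)}{\Lambda(-\Delta_tW'\theta_0)}.
\]
After the replacement, the terms for $(i,j,h,k)$ and $(i,k,h,j)$ therefore cancel. So the gradient has length at most $Cnd^{5/2}$.

On $\Theta$, the negative Hessian is at least $c\sum_tI_t\,\Delta_tW\Delta_tW'$. In this sum, replace $Y$ by $P$ on all six pairs, again at a cost of $Cnd^{5/2}$. The resulting weights are at least $c$. Hence the negative Hessian has smallest eigenvalue at least $cnd^3\lambda-Cnd^{5/2}$.

Put $x=|\hat\theta-\theta_0|\le2K$. Taylor's theorem and the optimality of $\hat\theta$ give
\[
0\le Cnd^{5/2}x-(cnd^3\lambda-Cnd^{5/2})x^2.
\]
Thus $\lambda x\le Cd^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:semi}]
The claim is trivial when $n$, and hence $d$, is below a constant. Otherwise, couple the two structures so that they share $Y$. With positive probability, both fit $Y$ under their own shock distributions, and the hypothesis on nearly tied tetrads holds. Fix such a realization.

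The difference $P_{ij}-\tilde P_{ij}$ is a smooth function of $W_{ij}$ and the fixed effects. By Lemma~\ref{le:count}(i),
\[
\|P-\tilde P\|^2=\sum_e(\tilde R_e-R_e)(P_e-\tilde P_e)\le Cn\sqrt d.
\]
On a nearly tied tetrad,
\[
|\tilde u_{ij}-\tilde u_{ik}|\le C|\tilde P_{ij}-\tilde P_{ik}|\le C\big(b+|P_{ij}-\tilde P_{ij}|+|P_{ik}-\tilde P_{ik}|\big),
\]
and likewise for $hk$ and $jh$. Each pair occurs in these positions in at most $Cd^2$ tetrads. The average of $(\Delta_tW'\tilde\theta)^2=(\Delta_t\tilde u)^2$ over nearly tied tetrads is thus at most
\[
Cb^2+\frac{Cnd^{5/2}}{\kappa b^2nd^3}\le\frac{Cb^2}{\kappa}.
\]
The same bound holds for $\theta_0$, since $|\Delta_tu|\le2b$. By the eigenvalue condition, both unit vectors lie within $Cb/\kappa$ of the line spanned by one eigenvector for the smallest eigenvalue. The claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{pr:stable}}

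For (i)--(iii), let $\mathcal Y$ contain all networks, and put $M=y-\tilde y$. We have $y^\ell-\tilde y^\ell=\sum_{a+b=\ell-1}y^aM\tilde y^b$. Each term contains $yM$ or $M\tilde y$, whose Frobenius norm is at most $d\|M\|_\w$. The other factors have operator norm at most $d$. So $L=\ell$ works for walks of length $\ell$, and $L=\sum_\ell\ell\alpha^\ell$ works for the Katz-type index. The degree statistic changes by at most $\sqrt2\|M\|_\w$, by the second term of the weak norm. Part (iii) follows.

For (iv), let $\kappa=\inf_{F\in\mathcal F}F(-U)/(4K)>0$ and define
\[
J^\kappa_{ij}=\frac{\mathrm{CF}_{ij}/d}{\max\{\kappa,\ (D_i+D_j-\mathrm{CF}_{ij})/d\}}.
\]
This statistic is covered by (iii). It equals the Jaccard index whenever $i$ or $j$ has degree at least $\kappa d$.

Put $m=\lceil C_2n/d\rceil$ for a large constant $C_2$. Let $\mathcal Y$ consist of the networks in which fewer than $m$ agents have degree below $\kappa d$. On $\mathcal Y$ the two statistics differ on at most $md\le Cn$ pairs, so the required inequality holds.

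Any $m$ agents touch at least $md/(2K)$ pairs of $E$. The number of sure pairs among these is binomial with mean at least $2\kappa md$. It falls below $\kappa md$ with probability at most $e^{-\kappa md/4}$. A union bound over at most $2^n$ sets of agents gives the probability statement in Assumption~\ref{as:stable}, once $C_2$ is large. \qed

\subsection{Proofs of Theorem \ref{th:lower} and Proposition \ref{pr:gamma}}

We first solve the problem for one agent. Let $\varepsilon_1,\dots,\varepsilon_m$ be i.i.d.\ with distribution $F$, where $m\le d$. For $a\in\{0,1\}$ and $j\le m$, fix $|w_j^a|\le K$ and $|b_j^a|\le2$. Define
\[
t_j^a(\theta)=(w_j^a)'\theta-b_j^a,\qquad Y^a=\big(\ind\{\varepsilon_j\le t_j^a(\theta)\}\big)_{j\le m}.
\]

\begin{lemma}[One Bit Hides a Shift]\label{le:hide}
There is a constant $\eta\in(0,1]$ with the following property. Let $|\theta_*|\le K-1$, and suppose $t_j^0(\theta)-t_j^1(\theta)\ge1/2$ for all $j$ whenever $|\theta-\theta_*|\le\eta d^{-1/2}$. Then there are laws $\nu_0,\nu_1$ on $\{0,1\}^m$ such that, for every such $\theta$, some randomized function $A\in\{0,1\}$ of the shocks satisfies
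\[
\Prob(A=a,\ Y^a=y)=\tfrac12\nu_a(y)\qquad\text{for all }a,y.
\]
The law $\nu_a$ does not depend on $\theta$ or on $(w_j^{1-a},b_j^{1-a})_{j\le m}$.
\end{lemma}

\begin{proof}
\emph{Step 1: The common law.} Let $\Pi^a_\theta$ be the law of $Y^a$, and let $\E_*$ denote expectation under $\Pi^a_{\theta_*}$. Put $S_a(y)=d^{-1/2}\nabla_\theta\log\Pi^a_{\theta_*}(y)$. This is a sum of at most $d$ independent terms with mean zero, each bounded by $Cd^{-1/2}$. So for each fixed $x$, $\E_*e^{x|S_a|}$ is bounded uniformly in $d$. By Taylor's theorem, for $|\theta-\theta_*|\le\eta d^{-1/2}$,
\[
\Big|\log\frac{\Pi^a_\theta(y)}{\Pi^a_{\theta_*}(y)}\Big|\le\psi_a(y):=\eta|S_a(y)|+C\eta^2.
\]
Let $\nu_a$ be proportional to $e^{-\psi_a}\Pi^a_{\theta_*}$. The normalizing constant lies in $[1-C\eta,1]$. Hence for small $\eta$,
\begin{equation}\label{eq:up}
\nu_a\le(1+C\eta)\,\Pi^a_\theta.
\end{equation}
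For any $s>1$ and any set $B$, H\"older's inequality gives
\[
\Pi^a_\theta(B)\le\E_*[\ind_Be^{\psi_a}]\le\big(\E_*[\ind_Be^{-\psi_a}]\big)^{1/s}\big(\E_*e^{\psi_a(s+1)/(s-1)}\big)^{1-1/s}.
\]
Therefore, with $c_s>0$ independent of $\eta\le1$,
\begin{equation}\label{eq:down}
\nu_a(B)\ge c_s\,\Pi^a_\theta(B)^s.
\end{equation}

\emph{Step 2: Hall's condition.} Apply (R4) to $\mathcal S=\{(0,Y^0),(1,Y^1)\}$. It suffices to show that for all $B_0,B_1\subseteq\{0,1\}^m$,
\begin{equation}\label{eq:hall}
z:=\Prob(Y^0\in B_0,\ Y^1\in B_1)\le\tfrac12\nu_0(B_0)+\tfrac12\nu_1(B_1).
\end{equation}
Write $x_a=\Pi^a_\theta(B_a)$ and $p_j^a=F(t_j^a(\theta))\in[c,1-c]$. The thresholds are at least $1/2$ apart, so the correlation of $Y_j^0$ and $Y_j^1$ satisfies
\[
\rho_j=\Big(\frac{p_j^1(1-p_j^0)}{p_j^0(1-p_j^1)}\Big)^{1/2}\le\rho
\]
for a constant $\rho<1$. Expand $f_a=\ind_{B_a}$ in the product basis for $\Pi^a_\theta$. Then $z=\sum_S\hat f_0(S)\hat f_1(S)\prod_{j\in S}\rho_j$. The Cauchy--Schwarz inequality and (R3) give
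\begin{equation}\label{eq:small}
z\le(x_0x_1)^{1/p}
\end{equation}
for a constant $p<2$. Separating the term $S=\varnothing$ instead gives
\[
z\le x_0x_1+\tfrac\rho2\big[x_0(1-x_0)+x_1(1-x_1)\big].
\]
The bracket is at most $x_0(1-x_1)+x_1(1-x_0)$, so
\begin{equation}\label{eq:large}
z\le\frac{x_0+x_1}2-\frac{1-\rho}2\big[x_0(1-x_1)+x_1(1-x_0)\big].
\end{equation}

\emph{Step 3: Two cases.} Fix $s\in(1,2/p)$, and choose $\delta>0$ with $\delta^{2/p-s}\le c_s/2$. These constants do not depend on $\eta$. Inequalities \eqref{eq:up}--\eqref{eq:large} are symmetric in the two labels, so assume $x_0\ge x_1$.

If $x_0\le\delta$, then \eqref{eq:small} and \eqref{eq:down} give
\[
z\le x_0^{2/p}\le\tfrac12c_sx_0^s\le\tfrac12\nu_0(B_0).
\]
If $x_0>\delta$, then \eqref{eq:large} gives
\[
z\le\frac{x_0+x_1}2-\frac{(1-\rho)\delta}2(1-x_1).
\]
Applying \eqref{eq:up} to the complements of $B_0$ and $B_1$ gives
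\[
\tfrac12\nu_0(B_0)+\tfrac12\nu_1(B_1)\ge\frac{x_0+x_1}2-C\eta(1-x_1).
\]
Choosing $\eta$ with $C\eta\le(1-\rho)\delta/2$ proves \eqref{eq:hall}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Fix $\beta$ with $|\beta-\beta_*|\le\eta d^{-1/2}$, set $\gamma=0$, and draw i.i.d.\ shocks. Treat the agents in the order $k=1,\dots,n$. At agent $k$'s turn, reveal the shocks $\varepsilon_{jk}$ with $j<k$ and $jk\in E$. They are independent of everything used so far.

Choose $A_k$ by Lemma~\ref{le:hide}, with $\beta$ in place of $\theta$, $w_j^a=Z_{jk}$ and $b_j^a=A_j+a$. The two thresholds differ by exactly one. Let the links of $k$ to earlier agents be $Y^{A_k}$. Then \eqref{eq:model} holds for these pairs, and later turns do not disturb it.

Given the past, $A_k$ is a fair coin, and the new links have law $\nu_{A_k}$. That law depends on $Z$ and on $A_1,\dots,A_k$, but not on $\beta$. Multiplying these conditional laws over $k$ gives the same law $\mathcal P_*$ for every $\beta$.
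\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:gamma}]
Give the intermediaries independent fair coins as fixed effects. Then treat buyers and sellers one at a time. At agent $k$'s turn, condition on the past and on her shocks with intermediaries. For each value $a$ of $A_k$, these determine her links to intermediaries, without reference to $\theta$.

A buyer and a seller can only have intermediaries as common friends. So the value $X_{jk}^a$ of the statistic is also determined, for each earlier trading partner $j$, and $0\le X_{jk}^1\le X_{jk}^0\le1/5$. Apply Lemma~\ref{le:hide} with $w_j^a=(Z_{jk},X_{jk}^a)'$ and $b_j^a=A_j+a$. Since $\gamma\ge-1$ on the ball, the thresholds differ by $1+\gamma(X_{jk}^0-X_{jk}^1)\ge4/5$. As before, \eqref{eq:model} holds, the fixed effects are i.i.d.\ fair coins, and the law of $(Y,A)$ does not depend on $\theta$.

It remains to bound $\lambda$. Consider tetrads in which $i,h$ are buyers and $j,k$ are sellers. Each market has $m^4$ of them in which $i,j,h,k$ have types $(0,0),(1,0),(0,1),(1,1)$. These have $\Delta_tW=(2,0)'$. Each market has another $m^4$ with types $(0,0),(0,0),(1,0),(1,0)$. These have $\Delta_tW=(0,X_{ij}+X_{hk})'$.

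A market has $10m$ agents and $d=5m$. So $\lambda$ is at least $c$ times the average of $X_{ij}^2$ over buyer--seller pairs in $E$ with both types equal to $(0,0)$. A link to an intermediary forms whenever its shock is at most $-2$. Hence $\E X_{ij}\ge F(-2)^2/5$ for these pairs, and $\E\lambda\ge c$.
\end{proof}

\end{document}
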